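# Stable selection of minimal values in convex set optimization with respect to a Hausdorff-type distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one can choose an exact minimal value of every convex set optimization problem, for Kuroiwa's lower set order, so that it depends stably on the problem in Ha's Hausdorff-type distance. Our problems have a weakly compact convex feasible set and a continuous cone-convex objective map, whose values are cone-bounded and have closed convex cone extensions.

For problems with at most $n$ variables, we prove that a Lipschitz choice exists. Its constant depends on $n$ alone, whatever the Banach image space and the ordering cone. The constant must grow at least linearly in $n$, even for planar sets.

If the number of variables is unrestricted and the values lie in the Euclidean unit ball of $\mathbb R^m$, the best modulus of continuity has order $\delta^{2/(m+1)}$ for $m\ge4$. The same holds up to a logarithmic factor for $m=3$. For $m=2$ we show only that the best exponent lies between $1/2$ and $2/3$.

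**Key Words:** Set optimization, Hausdorff-type distance, minimal value, Lipschitz selection, Hölder stability

**Mathematics subject classifications (MSC 2020):** 49J53, 54C65, 90C29, 90C31

## 1 Introduction

In Kuroiwa's approach to set optimization [15], a point $z$ minimizes $F:\Omega\rightrightarrows Y$ if $F(z)$ is minimal among the values of $F$ for a set order relation. The optimal value of a scalar problem is thus replaced by a family of sets, the minimal values. Ha [13] introduced a Hausdorff-type distance $d$ adapted to the lower set order $\preceq_l$ and used it to transfer first-order results from scalar functions to set-valued maps.

A basic scalar fact is that a uniform error $\delta$ in the objective changes the optimal value by at most $\delta$. We look for its counterpart in the distance $d$. The whole family of minimal values is not Lipschitz stable (Example 4.1), and the value picked by a fixed linear scalarization may jump. The question is whether *some* rule picks an exact minimal value stably, for all convex problems at once.

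Earlier work falls into two groups. The first concerns the stability of solutions. Convergence and sensitivity of efficient sets were studied by Tanino [18] and by Attouch and Riahi [2], and convergence of minimal values in set optimization by Gutiérrez, Miglierina, Molho and Novo [12]. Bednarczuk [4] obtained Hölder estimates for minimal points under growth conditions. Attouch and Wets [3] proved Lipschitz estimates for approximate solutions of scalar convex problems. Parametric variational principles [8, 11] give continuously varying minimizers of perturbed problems.

The second group concerns selection without optimality. The Steiner point is a Lipschitz selector for convex bodies in $\mathbb R^n$, and there is no such selector in infinite dimension, see [16]. Shvartsman [17] constructed a Lipschitz selector for the convex compact sets of dimension at most $n$ in any Banach space. This is the published result closest to ours. For sharp Lipschitz extension results for maps whose values are convex sets, see Kovalev [14]. These results do not apply to minimal values, because an average of minimal values need not be minimal.

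In this paper we prove that convex problems with at most $n$ variables admit a choice of minimal value $S(F)$ with
$$d(S(F),S(G))\le L_n\,D(F,G).$$
Here $D$ is a distance between problems that allows the feasible set to vary. It is at most $\sup_x d(F(x),G(x))$ when the feasible set is fixed. The constant does not depend on the image space or the cone, and no smoothness, strict convexity or growth condition is assumed. Independence of the image space matters because even a planar set represents infinitely many scalar criteria. For an unrestricted number of variables and uniformly bounded values in $\mathbb R^m$, $m\geq 3$, we show that the critical Hölder exponent is $2/(m+1)$.

The Lipschitz rule repeatedly adds a Chebyshev-type penalty to all criteria. Such penalties are classical in multiobjective optimization [19], and repeated perturbation is familiar from [5]. The main point here is that, with suitable reference points, $n+1$ steps produce a problem with an ideal minimizer.

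Section 2 fixes the notation. Section 3 contains the finite reduction, and Section 4 applies it to set optimization. Section 5 treats an unrestricted number of variables, and Section 6 gives the lower bounds.

## 2 Notation and auxiliary results

Let $Y\neq\{0\}$ be a Banach space with closed unit ball $\mathbb B$, and let $K\subset Y$ be a pointed closed convex cone with dual cone $K^*$. Put $W:=\{w\in K^*\mid \|w\|=1\}$ and $t_+:=\max\{t,0\}$. We write $A\preceq_l B$ if $B\subseteq A+K$.

A set is *$K$-bounded* if it lies in the sum of $K$ and a bounded set. Let $\mathcal C$ be the family of nonempty $K$-bounded sets $A\subset Y$ for which $A+K$ is closed and convex. Following [13], put $\Delta_{-K}(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$ and
$$h(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b),\qquad d(A,B):=\max\{h(A,B),h(B,A)\}.$$
For $A\in\mathcal C$, define $\varphi_A\in\ell_\infty(W)$ by $\varphi_A(w):=\inf_{a\in A}\langle w,a\rangle$. The next lemma is the usual description of the Hausdorff distance by support functions.

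**Lemma 2.1.** *Let $A,B\in\mathcal C$. Then*

(i) $h(A,B)_+=\sup_{b\in B}\operatorname{dist}(b,A+K)=\sup_{w\in W}(\varphi_A(w)-\varphi_B(w))_+$.

(ii) *$A\preceq_l B$ if and only if $\varphi_A\le\varphi_B$.*

(iii) *$d(A,B)=\|\varphi_A-\varphi_B\|_\infty$, and this is the Hausdorff distance between $A+K$ and $B+K$.*

*Proof.* We have $\Delta_{-K}(a-b)_+=\operatorname{dist}(b,a+K)$. By separation,
$$\operatorname{dist}(b,A+K)=\sup_{w\in W}(\varphi_A(w)-\langle w,b\rangle)_+.$$
This gives (i), and (ii) follows because $A+K$ is closed. For $w\in W$ we have $\Delta_{-K}\ge\langle w,\cdot\rangle$, so $h(A,B)\ge\varphi_A(w)-\varphi_B(w)$. Hence $d(A,B)\ge0$, and (iii) follows from (i). □

**Definition 2.1.** A *convex problem* is a map $F:\Omega_F\to\mathcal C$, defined on a nonempty weakly compact convex subset of a Banach space, which is continuous from the norm to $d$ and $K$-convex:
$$F(tx+(1-t)x')\preceq_l tF(x)+(1-t)F(x')\qquad(x,x'\in\Omega_F,\ 0\le t\le1).$$
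It has *at most $n$ variables* if the affine dimension of $\Omega_F$ is at most $n$.

A $K$-convex map with compact values, as considered in [13], automatically takes its values in $\mathcal C$.

**Definition 2.2.** A point $z\in\Omega_F$ is a *$\preceq_l$-minimizer*, and $F(z)$ is a *minimal value*, if $F(x)\preceq_l F(z)$ implies $F(z)\preceq_l F(x)$. For $M\ge1$, it is an *$M$-proper minimizer* if
$$d(F(x),F(z))\le M\,h(F(x),F(z))\qquad\text{for all }x\in\Omega_F.$$

The second notion bounds gains by a multiple of losses, as in [6, 10]. By Lemma 2.1, proper minimizers are $\preceq_l$-minimizers.

To compare problems, we apply Ha's construction once more, now to their families of values.

**Definition 2.3.** For convex problems $F$ and $G$, put
$$H(F,G):=\sup_{x'\in\Omega_G}\inf_{x\in\Omega_F}h(F(x),G(x'))_+,\qquad D(F,G):=\max\{H(F,G),H(G,F)\}.$$

If $\Omega_F=\Omega_G$, then $D(F,G)\le\sup_xd(F(x),G(x))$. If $F$ and $G$ are restrictions of one $\ell$-Lipschitz map, then $D(F,G)$ is at most $\ell$ times the Hausdorff distance between their feasible sets.

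## 3 A finite reduction to an ideal minimizer

Fix $n\ge1$ and a nonempty set $I$. We give $\ell_\infty(I)$ the supremum norm and the coordinatewise order, and denote the constant vector by $\mathbf 1$. Put
$$[y]:=\sup_{i\in I}y_i .$$
This functional is monotone and sublinear, and $\|y\|=\max\{[y],[-y]\}$.

A *system* is a continuous map $f:\Omega\to\ell_\infty(I)$ with convex coordinates, where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex. For systems $f$ and $g$, possibly with different domains, let $D(f,g)$ be the least $\delta\ge0$ such that for every $x$ there is $x'$ with $g(x')\le f(x)+\delta\mathbf 1$, and the same holds with $f$ and $g$ interchanged.

We call $z\in\Omega$

- *weakly efficient* if $[f(x)-f(z)]\ge0$ for all $x$;
- *$M$-proper*, where $M\ge0$, if $[f(z)-f(x)]\le M[f(x)-f(z)]$ for all $x$;
- *ideal* if it is $0$-proper, that is, $f(z)\le f(x)$ for all $x$.

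Since $[y]+[-y]\ge0$, an $M$-proper point is weakly efficient, and hence $M'$-proper for every $M'\ge M$. If $z$ is $M$-proper and $f(x)\le f(z)$, then $f(x)=f(z)$.

**Lemma 3.1.** *Every system has an $n$-proper point.*

*Proof.* The sets
$$C(x):=\{z\in\Omega\mid [f(z)-f(x)]\le n[f(x)-f(z)]\}$$
are compact. By Fan's lemma [9], they have a common point provided that the convex hull of each finite set $\{x_j\}\subset\Omega$ lies in $\bigcup_jC(x_j)$.

Let $z$ belong to such a convex hull. By Carathéodory's theorem, after relabeling, $z=\sum_{j=0}^kt_jx_j$ with $k\le n$, $t_j>0$ and $\sum_j t_j=1$. The vectors $u_j:=t_j(f(x_j)-f(z))$ satisfy $\sum_ju_j\ge0$ by convexity. Choose $j$ with the largest $[u_j]$. Then $[u_j]\ge0$ and
$$[-u_j]\le\sum_{l\ne j}[u_l]\le n[u_j].$$
Thus $z\in C(x_j)$. □

For $b\in\ell_\infty(I)$ and $\lambda>0$, define
$$\Theta_{b,\lambda}y:=y+\lambda[y-b]\mathbf 1 .$$
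If $f$ is a system, then so is the composition $\Theta_{b,\lambda}f$.

**Lemma 3.2.** *Let $f,g$ be systems and let $b,c,y,y'\in\ell_\infty(I)$.*

(i) $D(\Theta_{b,\lambda}f,\Theta_{c,\lambda}g)\le(1+\lambda)D(f,g)+\lambda\|b-c\|$.

(ii) $\|y-y'\|\le2\|\Theta_{b,\lambda}y-\Theta_{c,\lambda}y'\|+\|b-c\|$.

(iii) *A weakly efficient point of $\Theta_{b,\lambda}f$ is weakly efficient for $f$. An $M$-proper point of $\Theta_{b,\lambda}f$ is $M'$-proper for $f$, where $M'+1=(M+1)(1+\lambda)$.*

(iv) *If $z$ is $\lambda$-proper for $f$ and $b=f(z)$, then $z$ is ideal for $\Theta_{b,\lambda}f$.*

*Proof.* If $g(x')\le f(x)+\delta\mathbf 1$, then $[g(x')-c]\le[f(x)-b]+\delta+\|b-c\|$. This gives (i). Assertion (ii) follows from the formula
$$\Theta_{b,\lambda}^{-1}u=u-\frac{\lambda}{1+\lambda}[u-b]\mathbf 1 .$$

Put $u:=f(x)-f(z)$. Then $\Theta_{b,\lambda}f(x)-\Theta_{b,\lambda}f(z)=u+\lambda t\mathbf 1$ for a number $t\le[u]$. So $[u]+\lambda t\ge0$ implies $[u]\ge0$, and $[-u]-\lambda t\le M([u]+\lambda t)$ implies $[-u]\le M'[u]$. This proves (iii). In (iv) we have $t=[u]$, and $[-u]\le\lambda[u]$ means that $u+\lambda t\mathbf 1\ge0$. □

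Up to and including Proposition 3.1, we assume that **$I$ is finite**. We fix $\lambda:=2n+2$ and write $\Theta_b$ for $\Theta_{b,\lambda}$. Define
$$\tau_f(y):=\frac1{n+1}\max_{x\in\Omega}\big([y-f(x)]-n[f(x)-y]\big).$$
Then $\tau_f(f(z))\ge0$, with equality exactly when $z$ is $n$-proper. Our reference point records the best value of each criterion after a charge for improperness:
$$b_i(f):=\min_{z\in\Omega}\big(f_i(z)+\tau_f(f(z))\big),\qquad i\in I.\tag{1}$$
Finally, put
$$Tf:=\Theta_{b(f)}f,\qquad \rho(f):=\min_{x\in\Omega}[f(x)-b(f)].$$

**Lemma 3.3.** (i) *We have $\|b(f)-b(g)\|\le3D(f,g)$ and $D(Tf,Tg)\le(8n+9)D(f,g)$.*

(ii) *If $f$ has an ideal point, then $\rho(f)\le0$. If $\rho(f)\le0$, then $Tf$ has an ideal point.*

*Proof.* (i) Let $\delta:=D(f,g)$. The function $\tau_g$ is monotone, $\tau_g(y+t\mathbf 1)=\tau_g(y)+t$, and $|\tau_f-\tau_g|\le\delta$. Hence $g(z')\le f(z)+\delta\mathbf 1$ implies
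$$g_i(z')+\tau_g(g(z'))\le f_i(z)+\tau_f(f(z))+3\delta .$$
By symmetry this gives the first estimate. The second follows from Lemma 3.2 (i).

(ii) If $z$ is ideal, then (1) gives $b(f)\ge f(z)$, so $\rho(f)\le0$. Now let $\rho(f)\le0$, and let $z$ be an $n$-proper point from Lemma 3.1. There is $x$ with $f(x)\le b(f)\le f(z)$. Properness forces $b(f)=f(z)$, and Lemma 3.2 (iv) applies. □

When $\rho(f)>0$, the next step forces an exact tie between two criteria. It is essential that this survives small perturbations.

**Lemma 3.4.** *Let $0<(6\lambda+2)\varepsilon<\rho(f)$. Let $g$ be a system on the domain of $f$ with $\sup_x\|g(x)-f(x)\|\le\varepsilon$, and let $\|c-b(f)\|\le\varepsilon$. If $x$ is weakly efficient for $\Theta_cg$, then at least two indices attain $\max_i(g_i(x)-c_i)$.*

*Proof.* Write $b:=b(f)$, and suppose that only the index $i$ attains the maximum. Let $z$ attain the minimum in (1) for this $i$. Put
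$$t:=\tau_f(f(z))\ge0,\qquad s:=[f(x)-b]+t\ge\rho(f)+t .$$
By (1), $b\le f(z)+t\mathbf 1$, so $[f(x)-f(z)]\le s$. The definition of $\tau_f$ then gives
$$[f(z)-f(x)]\le(n+1)t+ns\le(2n+1)s.$$
Also $f_i(x)-b_i\ge[f(x)-b]-4\varepsilon$ and $b_i=f_i(z)+t$. Consequently,
$$[g(z)-g(x)]\le(2n+1)s+2\varepsilon,\qquad g_i(x)-g_i(z)\ge s-6\varepsilon .\tag{2}$$

Let $x_\theta:=x+\theta(z-x)$. Since $I$ is finite, the index $i$ still attains the maximum at $x_\theta$ for small $\theta>0$. Convexity and (2) yield
$$
\begin{aligned}
[\Theta_cg(x_\theta)-\Theta_cg(x)]&\le\theta\big((2n+1)s+2\varepsilon-\lambda(s-6\varepsilon)\big)\\
&=\theta\big((6\lambda+2)\varepsilon-s\big)<0 .
\end{aligned}
$$
This contradicts weak efficiency. □

**Proposition 3.1.** *If $I$ is finite, then $T^{n+1}f$ has an ideal point for every system $f$.*

*Proof.* Put $f^j:=T^jf$. By Lemma 3.3 (ii), it suffices to find $j\le n$ with $\rho(f^j)\le0$. Suppose that $\rho(f^j)>0$ for $j=0,\dots,n$.

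The functions $x\mapsto\min_{x'\in\Omega}(f_i(x')+R\|x-x'\|)$ are convex and Lipschitz, and they converge to $f_i$ uniformly on $\Omega$ as $R\to\infty$. We can therefore fix a Lipschitz system $g^0$ close to $f$ and an open neighborhood $U$ of $(b(f^0),\dots,b(f^n))$ in $(\mathbb R^I)^{n+1}$ with the following property. For every $(c^0,\dots,c^n)\in U$, the systems defined by
$$g^{j+1}:=\Theta_{c^j}g^j$$
are so close to the $f^{j+1}$ that Lemma 3.4 applies to each triple $(f^j,g^j,c^j)$, $0\le j\le n$.

Take $(c^0,\dots,c^n)\in U$, and let $x$ minimize one coordinate of $g^{n+1}$. By Lemma 3.2 (iii), $x$ is weakly efficient for every $g^j$. Lemma 3.4 gives a tie between indices $i_j\ne k_j$ at each stage $j=0,\dots,n$. The maps $\Theta_c$ do not change differences of coordinates, so
$$c^j_{i_j}-c^j_{k_j}=g^0_{i_j}(x)-g^0_{k_j}(x),\qquad j=0,\dots,n.\tag{3}$$

Fix the $n+1$ pairs of indices. As $x$ ranges over $\Omega\subset\mathbb R^n$, the right-hand sides of (3) describe a Lebesgue null set in $\mathbb R^{n+1}$, because $g^0$ is Lipschitz. The left-hand sides define a linear map of $(\mathbb R^I)^{n+1}$ onto $\mathbb R^{n+1}$. Thus (3) is solvable only for a null set of $(c^0,\dots,c^n)$. There are finitely many choices of pairs, so the nonempty open set $U$ is null, a contradiction. □

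We now return to an arbitrary index set. Put
$$L_n:=2(16n+18)^{n+1},\qquad M_n:=(2n+3)^{n+1}.$$

**Theorem 3.1.** *For every nonempty set $I$, one can assign to each system $f$ an $M_n$-proper point $z(f)$ so that*
$$\|f(z(f))-g(z(g))\|\le L_nD(f,g)\qquad\text{for all systems }f,g.$$

*Proof.* First let $I$ be finite, and let $z(f)$ be any ideal point of $T^{n+1}f$. Applying Lemma 3.2 (iii) $n+1$ times shows that it is $M_n$-proper for $f$. Put $\delta:=D(f,g)$, $\kappa:=8n+9$ and
$$e_j:=\|T^jf(z(f))-T^jg(z(g))\|.$$
By Lemma 3.3 (i), $D(T^jf,T^jg)\le\kappa^j\delta$. At an ideal point each coordinate takes its minimum, so $e_{n+1}\le\kappa^{n+1}\delta$. Lemmas 3.2 (ii) and 3.3 (i) give $e_j\le2e_{j+1}+3\kappa^j\delta$. Hence
$$e_0\le\Big((2\kappa)^{n+1}+3\sum_{j=0}^n(2\kappa)^j\Big)\delta\le L_n\delta .$$

Now let $I$ be arbitrary. For a nonempty finite set $J\subset I$, let $f_J$ be the system formed by the coordinates in $J$. Then $D(f_J,g_J)\le D(f,g)$. Fix an ultrafilter $\mathcal U$ on the family of these sets which contains $\{J\mid i\in J\}$ for every $i\in I$. By compactness of the domain, we can define
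$$z(f):=\lim_{\mathcal U}z(f_J).$$
Whenever $i\in J$, the finite case gives
$$|f_i(z(f_J))-g_i(z(g_J))|\le L_nD(f,g)$$
and, for every $x$,
$$f_i(z(f_J))-f_i(x)\le M_n[f(x)-f(z(f_J))].$$
Pass to the limit, using the continuity of $f$ and $g$, and then take the supremum over $i$. □

## 4 Lipschitz selections of minimal values

**Theorem 4.1.** *Let $Y$ and $K$ be as in Section 2 and let $n\ge1$. One can assign to each convex problem $F$ with at most $n$ variables an $M_n$-proper minimizer $z(F)$ so that the minimal values $S(F):=F(z(F))$ satisfy*
$$d(S(F),S(G))\le L_nD(F,G).$$

*Proof.* Identify $\Omega_F$ affinely with a subset of $\mathbb R^n$. Take $I=W$ and $f(x):=\varphi_{F(x)}$. The $K$-convexity of $F$ makes the coordinates of $f$ convex. By Lemma 2.1, $f$ is continuous and the two definitions of $D$ agree. Put $z(F):=z(f)$. The estimate follows from Theorem 3.1 and Lemma 2.1 (iii).

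It remains to compare the two notions of properness. Let $M\ge1$ and $u:=f(x)-f(z)$. Then $[-u]\le M[u]$ is equivalent to $\|u\|\le M[u]_+$, and both imply $[u]\ge0$. We have $h(F(x),F(z))\ge[u]$, and these two numbers have the same positive part. Hence $M$-proper points of $f$ are exactly the $M$-proper minimizers of $F$. □

The selection can also be steered by a reference set.

**Theorem 4.2.** *For each $\mu\ge1$, one can assign to every convex problem $F$ with at most $n$ variables and every $A\in\mathcal C$ a minimal value $S_\mu(F,A)$ of $F$ with the following properties.*

(i) $d(S_\mu(F,A),S_\mu(G,B))\le2L_n(1+\mu)\big(D(F,G)+d(A,B)\big)$.

(ii) *If $z$ is a $\mu$-proper minimizer of $F$, then $d(S_\mu(F,F(z)),F(z))=0$.*

(iii) *If $z$ is any $\preceq_l$-minimizer of $F$, then $d(S_\mu(F,F(z)),F(z))\to0$ as $\mu\to\infty$.*

*Proof.* Let $f(x):=\varphi_{F(x)}$ and $b:=\varphi_A$. Let $x_\mu$ be the point that Theorem 3.1 assigns to $\Theta_{b,\mu}f$, and put $S_\mu(F,A):=F(x_\mu)$. This value is minimal by Lemma 3.2 (iii). By Lemma 3.2 (i)–(ii), the left-hand side of (i) is at most
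$$2L_n\big((1+\mu)D(F,G)+\mu\,d(A,B)\big)+d(A,B),$$
which proves (i).

Now let $b=f(z)$. In case (ii), $z$ is ideal for $\Theta_{b,\mu}f$ by Lemma 3.2 (iv). The proper point $x_\mu$ of this system must then have the same value as $z$. Since $\Theta_{b,\mu}$ is injective, $f(x_\mu)=f(z)$.

In case (iii), weak efficiency of $x_\mu$ for $\Theta_{b,\mu}f$, tested against $z$, gives
$$\mu[f(x_\mu)-b]\le[b-f(x_\mu)]\le\operatorname{diam}f(\Omega_F).$$
So every cluster point $x$ of $x_\mu$ as $\mu\to\infty$ satisfies $f(x)\le f(z)$, and minimality gives $f(x)=f(z)$. Compactness of $\Omega_F$ completes the proof. □

**Remark 4.1.** Consider any family of convex problems with at most $n$ variables that is Lipschitz in a parameter with respect to $D$. By Theorem 4.2, it has a globally defined Lipschitz branch of minimal values through any prescribed proper minimal value, up to cone extension. It also has such branches arbitrarily close to any prescribed minimal value.

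**Remark 4.2.** For $K=\{0\}$ and $F(x)=\{x\}$ on $\Omega_F\subset Y$, Theorem 4.1 recovers the existence of a Lipschitz selector for convex compact sets of dimension at most $n$ [17]. For problems with $N$ convex objectives, Theorem 3.1 gives a selection whose constant in the maximum norm is independent of $N$.

The approximation in Theorem 4.2 (iii) cannot be replaced by equality.

**Example 4.1.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $F_\delta(x):=\{x\}$ on $\{x\in\mathbb B\mid x_1\ge-1+\delta\}$, where $0\le\delta\le1$. Then $D(F_0,F_\delta)\le\delta$, and $\{(-1,0)\}$ is a minimal value of $F_0$. Every minimizer of $F_\delta$ satisfies $x_2\le-\sqrt{2\delta-\delta^2}$. Thus all minimal values of $F_\delta$ are at distance at least $\sqrt\delta$ from $\{(-1,0)\}$.

## 5 Hölder selections for an unrestricted number of variables

From now on, $Y=\mathbb R^m$ with $m\ge2$ and the Euclidean norm $|\cdot|$. Let $\mathcal P_m$ be the class of convex problems whose values are contained in $\mathbb B$. Their feasible sets may be infinite-dimensional. In this section, $C$ denotes constants depending only on $m$.

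For $A\in\mathcal C$ with $A\subset\mathbb B$, let $r_A(y):=\operatorname{dist}(y,A+K)$, and let $\pi_A$ be the metric projection onto $A+K$. Put
$$E(A):=\int_{4\mathbb B}r_A(y)^2\,dy,\qquad Q(A,B):=\int_{4\mathbb B}|\pi_A(y)-\pi_B(y)|^2\,dy .$$
We have $r_A\le r_B+h(A,B)_+$, and $r_A,r_B\le5$ on $4\mathbb B$. Therefore
$$E(A)\le E(B)+C\,h(A,B)_+.\tag{4}$$
If $F\in\mathcal P_m$, the midpoint of $\pi_{F(x)}(y)$ and $\pi_{F(x')}(y)$ belongs to $F(\frac{x+x'}2)+K$. The parallelogram identity gives
$$E\Big(F\Big(\frac{x+x'}2\Big)\Big)\le\frac{E(F(x))+E(F(x'))}2-\frac14Q(F(x),F(x')).\tag{5}$$

The next lemma converts the gain in (5) into an estimate for $d$.

**Lemma 5.1.** *Let $A,B\in\mathcal C$ be subsets of $\mathbb B$ with $a:=d(A,B)>0$. Then*
$$a^2\le C\,Q(A,B)\int_{\sqrt{a/2}}^2s^{2-m}\,ds .$$

*Proof.* Note that $a\le2$. By symmetry, assume that $h(A,B)=a$. Choose $b$ in the closure of $B$ with $r_A(b)=a$, and put $e:=(b-\pi_A(b))/a$. Fix $t\in[1,2]$ and a unit vector $\theta\perp e$. For $0\le s\le2$, define
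$$y_s:=b+te+s\theta\in4\mathbb B,$$
$$u(s):=r_A(y_s)-r_B(y_s),\qquad v(s):=|\pi_A(y_s)-\pi_B(y_s)|.$$

The set $A+K$ lies in the half-space $\{y\mid\langle e,y-\pi_A(b)\rangle\le0\}$, so $r_A(y_s)\ge a+t$. Since $r_B\ge r_A-a$ and $b\in B+K$, we also have
$$t\le r_B(y_s)\le\sqrt{t^2+s^2}\le t+s^2/2 .$$
In particular, $u(s_0)\ge a/2$ at $s_0:=\sqrt{a/2}\le1$.

The triangle inequality gives $|u|\le v$. The gradients of $r_A$ and $r_B$ at $y_s$ are the normalizations of $y_s-\pi_A(y_s)$ and $y_s-\pi_B(y_s)$. Both vectors have length at least $1$, and normalization is $1$-Lipschitz on such vectors. Hence $|u'|\le v$ as well.

For $\sigma\in[1,2]$ we obtain $a/2\le v(\sigma)+\int_{s_0}^2v(s)\,ds$. Averaging over $\sigma$ gives $a\le4\int_{s_0}^2v(s)\,ds$. By the Cauchy–Schwarz inequality,
$$a^2\le16\int_{s_0}^2s^{2-m}\,ds\int_{s_0}^2v(s)^2s^{m-2}\,ds .$$
Integration over $t$ and $\theta$, in cylindrical coordinates, proves the lemma. □

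For $0<\delta\le1$, put
$$\omega_m(\delta):=\begin{cases}\delta^{1/2}&\text{if }m=2,\\ \big(\delta\log(8/\delta)\big)^{1/2}&\text{if }m=3,\\ \delta^{2/(m+1)}&\text{if }m\ge4.\end{cases}$$

**Theorem 5.1.** *For every $F\in\mathcal P_m$, the function $E\circ F$ attains its minimum, and each of its minimizers is a $\preceq_l$-minimizer of $F$. Let $S_E(F)$ be the value of $F$ at any such point. Then, for $F,G\in\mathcal P_m$,*
$$D(F,G)<\delta\le1\quad\Longrightarrow\quad d(S_E(F),S_E(G))\le C\,\omega_m(\delta).$$

*Proof.* By (4) and (5), $E\circ F$ is continuous and convex. It is therefore weakly lower semicontinuous and attains its minimum. Put $A:=S_E(F)$. For every value $A'$ of $F$, (5) gives
$$Q(A,A')\le2\big(E(A')-E(A)\big).\tag{6}$$
If $A'\preceq_lA$, then $Q(A,A')=0$ by (4) and (6), so $d(A,A')=0$ by Lemma 5.1. Thus $A$ is minimal.

Put $B:=S_E(G)$. There are a value $A'$ of $F$ and a value $B'$ of $G$ with $h(A',B)_+<\delta$ and $h(B',A)_+<\delta$. By (4),
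$$E(A')\le E(B)+C\delta\le E(B')+C\delta\le E(A)+2C\delta .$$
If $a:=d(A,A')>0$, then (6) and Lemma 5.1 yield
$$a^2\le C\delta\int_{\sqrt{a/2}}^2s^{2-m}\,ds .$$
The integral is at most $2$ for $m=2$, equals $\frac12\log(8/a)$ for $m=3$, and is at most $(a/2)^{(3-m)/2}$ for $m\ge4$. In each case $a\le C\omega_m(\delta)$; for $m=3$, distinguish the cases $a\le\delta$ and $a>\delta$.

Lemma 2.1 now gives $h(A,B)_+\le a+\delta\le C\omega_m(\delta)$. The estimate for $h(B,A)_+$ is symmetric. □

## 6 Lower bounds

We keep $Y=\mathbb R^m$, $m\ge2$, with any pointed closed convex cone $K$. The following bounds hold for every rule that picks a value of each problem, whether or not that value is minimal. The construction combines cap packing, as in Bronshtein's entropy estimate [7], with averaging over the edges of a cube, as in Assouad's lemma [1].

**Lemma 6.1.** *Let $0<a\le1/2$, and let $w_1,\dots,w_N\in W$ satisfy $\langle w_i,w_j\rangle\le1-a$ for $i\ne j$. There are problems $F_v\in\mathcal P_m$, $v\in\{0,1\}^N$, with at most $N$ variables and the following property. For any choice of a value $S(F_v)$ of each $F_v$, there are $v,v'$ with*
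$$D(F_v,F_{v'})<8a/N,\qquad d(S(F_v),S(F_{v'}))\ge a/2 .$$

*Proof.* For $x\in[0,1]^N$, let
$$F(x):=\{y\in\mathbb B\mid\langle w_i,y\rangle\ge-1+ax_i,\ i=1,\dots,N\}.$$
This map has a convex graph and nonempty compact values. The point $-(1-ax_i)w_i$ belongs to $F(x)$, so $\varphi_{F(x)}(w_i)=-1+ax_i$. If $\varepsilon=\|x-x'\|_\infty$, then $(1-2a\varepsilon)F(x)\subset F(x')$. By Lemma 2.1,
$$a\|x-x'\|_\infty\le d(F(x),F(x'))\le2a\|x-x'\|_\infty.\tag{7}$$

Let $F_v$ be the restriction of $F$ to
$$\Omega_v:=\{x\in[0,1]^N\mid\|x-v\|_1\le N/4\}.$$
Suppose that $v$ and $v'$ differ in one coordinate. For $x\in\Omega_v$, the point $v'+\frac N{N+4}(x-v')$ lies in $\Omega_{v'}$ and is within $4/(N+4)$ of $x$ in the maximum norm. By (7) and symmetry, $D(F_v,F_{v'})<8a/N$.

Write $S(F_v)=F(x(v))$ with $x(v)\in\Omega_v$. Then
$$\sum_v\sum_{i=1}^N|x_i(v)-v_i|\le2^NN/4 .$$
Group the terms according to the $N2^{N-1}$ edges of the cube. Some edge $\{v,v'\}$, say in direction $i$, satisfies
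$$|x_i(v)-v_i|+|x_i(v')-v'_i|\le1/2 .$$
Hence $|x_i(v)-x_i(v')|\ge1/2$, and (7) completes the proof. □

**Theorem 6.1.** (i) *Suppose that a rule $S$ picks a value of each problem in $\mathcal P_m$ with at most $n$ variables, and that $d(S(F),S(G))\le L\,D(F,G)$ for all such problems. Then $L\ge n/16$.*

(ii) *There is $c>0$, depending only on $m$ and $K$, with the following property. For every rule $S$ that picks a value of each problem in $\mathcal P_m$, and every sufficiently small $\delta>0$, there are $F,G\in\mathcal P_m$ with*
$$D(F,G)<\delta,\qquad d(S(F),S(G))\ge c\,\delta^{2/(m+1)}.$$

*Proof.* Since $K$ is closed and pointed, $K^*$ has nonempty interior. Thus $W$ has positive spherical measure. A maximal $\sqrt{2a}$-separated subset of $W$ therefore has at least $c_0a^{-(m-1)/2}$ points, where $c_0>0$ depends only on $m$ and $K$. These points satisfy the hypothesis of Lemma 6.1.

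For (i), take $a$ so small that $n$ such points exist, and apply the lemma with $N=n$. For (ii), take $a=(c_0\delta/8)^{2/(m+1)}$ and use all the points. Then $8a/N\le\delta$, and the lemma gives the claim. □

**Remark 6.1.** Theorems 5.1 and 6.1 determine the optimal modulus on $\mathcal P_m$ up to constant factors for $m\ge4$. For $m=3$ they leave a factor $\sqrt{\log(8/\delta)}$. For $m=2$ they do not determine the optimal exponent, which lies in $[1/2,2/3]$. The growth of the best constant in Theorem 4.1 also remains open: we have shown only that it lies between $n/16$ and $2(16n+18)^{n+1}$.

## References

[1] Assouad, P.: Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* 296, 1021–1024 (1983).

[2] Attouch, H., Riahi, H.: Stability results for Ekeland's ε-variational principle and cone extremal solutions. *Math. Oper. Res.* 18, 173–201 (1993).

[3] Attouch, H., Wets, R. J.-B.: Quantitative stability of variational systems III. ε-approximate solutions. *Math. Programming* 61, 197–214 (1993).

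[4] Bednarczuk, E. M.: Upper Hölder continuity of minimal points. *J. Convex Anal.* 9, 327–338 (2002).

[5] Borwein, J. M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* 303, 517–527 (1987).

[6] Borwein, J. M., Zhuang, D.: Super efficiency in vector optimization. *Trans. Amer. Math. Soc.* 338, 105–122 (1993).

[7] Bronshtein, E. M.: ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398 (1976).

[8] Deville, R., Procházka, A.: A parametric variational principle and residuality. *J. Funct. Anal.* 256, 3568–3587 (2009).

[9] Fan, K.: A generalization of Tychonoff's fixed point theorem. *Math. Ann.* 142, 305–310 (1961).

[10] Geoffrion, A. M.: Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* 22, 618–630 (1968).

[11] Georgiev, P. G.: Parametric Borwein–Preiss variational principle and applications. *Proc. Amer. Math. Soc.* 133, 3211–3225 (2005).

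[12] Gutiérrez, C., Miglierina, E., Molho, E., Novo, V.: Convergence of solutions of a set optimization problem in the image space. *J. Optim. Theory Appl.* 170, 358–371 (2016).

[13] Ha, T. X. D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* 67, 1031–1050 (2018).

[14] Kovalev, L. V.: Sharp Lipschitz retraction constants for hyperspaces of convex sets. arXiv:2612.09350 (2026).

[15] Kuroiwa, D.: On set-valued optimization. *Nonlinear Anal.* 47, 1395–1400 (2001).

[16] Przesławski, K., Yost, D.: Continuity properties of selectors and Michael's theorem. *Michigan Math. J.* 36, 113–134 (1989).

[17] Shvartsman, P.: Barycentric selectors and a Steiner-type point of a convex body in a Banach space. *J. Funct. Anal.* 210, 1–42 (2004).

[18] Tanino, T.: Stability and sensitivity analysis in convex vector optimization. *SIAM J. Control Optim.* 26, 521–536 (1988).

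[19] Yu, P. L.: A class of solutions for group decision problems. *Management Sci.* 19, 936–946 (1973).
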